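# From Individual to Joint CVaR: What Exact Bounds Can Certify in Joint Chance Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Sim, Sun and Teo approximate a joint chance constraint through a bound $\pi$ on the expected positive part of affine functions of the uncertainty. We ask how conservative such an approach must remain when $\pi$ is exact. Conservatism is measured by the factor by which safety margins must exceed those of the optimally scaled joint CVaR constraint. Consider $m$ rows, at least $m$ zero mean uncertainties and a risk level $\epsilon\le 1/4$. Over all distributions, the best possible factor is exactly $m$, and their formulation attains it. Over symmetric distributions, their formulation still loses at least $m/4$, but the best factor is of order $\min\{m^{2/3},\sqrt m\,\ln^{1/4}(1/\epsilon)\}$. We attain this order with a new convex formulation that pools rows with signs. For independent symmetric uncertainties, the best factor is $\sqrt m$ up to logarithmic terms.

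## 1 Introduction

A plan made under uncertainty must often meet several requirements at once. Following Charnes, Cooper and Symonds [1], this is modeled by a joint chance constraint

$$\mathrm P\big(y_i(\tilde z)\le 0,\ i\in\mathcal M\big)\ge 1-\epsilon,\qquad y_i(z)=y_i^0+y_i'z,\tag{1}$$

where $\mathcal M=\{1,\dots,m\}$, the vector $\tilde z\in\Re^N$ has zero mean, and $Y=(y_i^0,y_i)_{i\in\mathcal M}$ collects the decision variables. In terms of the conditional value-at-risk (CVaR) measure $\rho_{1-\epsilon}$ of Rockafellar and Uryasev [18], a sufficient condition is

$$\rho_{1-\epsilon}\Big(\max_{i\in\mathcal M}\alpha_iy_i(\tilde z)\Big)\le0\quad\text{for some }\alpha>0.\tag{2}$$

Chen, Sim, Sun and Teo [2] approximate (2) by means of a bound $\pi(y_0,y)\ge \mathrm E(y_0+y'\tilde z)^+$. They show that such a bound generates a family of uncertainty sets. Using an inequality of Meilijson and Nadas [14], they bound the CVaR in (2) by

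$$\gamma_{1-\epsilon}(Y,\alpha)=\inf_{\beta,w_0,w}\Big\{\beta+\frac1\epsilon\pi(w_0-\beta,w)+\frac1\epsilon\sum_{i\in\mathcal M}\pi(\alpha_iy_i^0-w_0,\alpha_iy_i-w)\Big\}.$$

Their scheme may also enforce some rows over the whole support, and it dominates the Bonferroni approximation (see Nemirovski and Shapiro [15]). They conclude that its quality rests mainly on the quality of $\pi$.

Suppose, then, that $\pi$ is perfect. How much conservatism remains, and could a different use of $\pi$ remove it? We call the worst case inflation of safety margins, relative to (2), the *loss* of a method. The precise definition is in Section 2.2.

Later research has concentrated on particular ambiguity sets. Zymler, Kuhn and Rustem [21] give an essentially exact semidefinite treatment of means and covariances. Hanasusanto et al. [5] treat dispersion information, and Xie, Ahmed and Jiang [20] optimize the Bonferroni weights. These results do not address what an arbitrary $\pi$ implies.

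The closest work is in probability. Comparison of all one-dimensional projections in the convex order is the lift zonoid order of Koshevoy and Mosler [10]. It is weaker than the multivariate convex order (Elton and Hill [3], Pinelis [16], Guéant [4]). For normal distributions the gap is a universal dilation, by van Handel's form [6] of Talagrand's comparison theorem, so the least possible loss is bounded. Dimension dependent obstructions in related comparisons appear in Latała [11] and in Khribch and Chérief-Abdellatif [8]. Latała and Nayar [12] find the sharp order of the gap between weak and strong moments. We know of no earlier determination of the loss for the classes below.

Our contributions, for $\epsilon\le1/4$, are as follows.

1. We identify the joint uncertainty set implied by $\pi$. It has one constraint for each subset of the rows, and $\gamma$ retains $m+1$ of them.
2. For $N\ge m$, we show that the least possible loss is exactly $m$, and that $\gamma$ attains it.
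3. For symmetric distributions and $N\ge m$, we show that $\gamma$ loses at least $m/4$, while the least loss has order $\min\{m^{2/3},\sqrt m\ln^{1/4}(1/\epsilon)\}$. An explicit convex formulation with at most $4m$ terms loses $O(m^{2/3})$. For arbitrary $N$, the worst case over $\epsilon$ has order $\min\{m,N\}^{2/3}$.
4. For independent symmetric uncertainties and $N\ge m$, we show that the least loss is $\sqrt m$ up to logarithmic factors. We also show that replacing a covariance matrix by its bound $\pi$ multiplies the worst case risk by at most a sharp constant, about $2.47$.

Section 2 develops the joint uncertainty set. Sections 3 and 4 treat general and symmetric distributions, Section 5 treats independence and covariance information, and Section 6 concludes.

**Notations** Random vectors carry a tilde, and $x^+=\max\{x,0\}$. Throughout, $m\ge2$, $0<\epsilon\le1/4$ and $L=\ln(1/\epsilon)$. The letter $C$ denotes universal constants. For $S\subseteq\mathcal M$ we write $p(S)=\sum_{i\in S}p_i$, and similarly for vectors. We assume $y_i^0<0$ and put

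$$a_i=y_i/|y_i^0|,\qquad \|z\|_Y=\max_i|a_i'z|,$$

so that row $i$ reads $a_i'z\le1$. We use both standard formulas

$$\rho_{1-\epsilon}(\tilde v)=\min_\beta\Big\{\beta+\tfrac1\epsilon\mathrm E(\tilde v-\beta)^+\Big\}=\max\Big\{\tfrac1\epsilon\mathrm E(\phi\tilde v):0\le\phi\le1,\ \mathrm E\phi=\epsilon\Big\}.$$

## 2 From Individual Bounds to a Joint Uncertainty Set

**Assumption P:** The function $\pi$ is finite, convex and positively homogeneous, with $\pi(y_0,y)\ge y_0^+=\pi(y_0,0)$ and $\pi(y_0,y)=y_0+\pi(-y_0,-y)$.

This holds for the combination of the five bounds in [2, Theorem 3]. It also holds for the *exact bound* $\pi_{\tilde z}(y_0,y)=\mathrm E(y_0+y'\tilde z)^+$.

### 2.1 The joint uncertainty set

Let $\mathcal P(\pi)$ be the family of zero mean vectors $\tilde\zeta$ with $\pi_{\tilde\zeta}\le\pi$. The function $\pi$ is the support function of the compact convex set

$$\mathcal Z=\{(p,u):py_0+u'y\le\pi(y_0,y)\ \ \forall (y_0,y)\}.$$

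This set contains $(p,0)$ for $p\in[0,1]$ and is invariant under $(p,u)\mapsto(1-p,-u)$. The uncertainty sets of [2] are its sections, $\mathcal U(p)=\{z:(p,pz)\in\mathcal Z\}$. For an exact bound, $\mathcal Z$ is the lift zonoid [10],

$$\mathcal Z=\{(\mathrm E\phi,\mathrm E\phi\tilde z):0\le\phi\le1\}.\tag{3}$$

**Lemma 1** *Suppose $p_i>0$, $p(\mathcal M)<1$ and $(p(S),u(S))\in\mathcal Z$ for all $S\subseteq\mathcal M$. Let $\tilde\zeta$ equal $u_i/p_i$ with probability $p_i$, and $-u(\mathcal M)/(1-p(\mathcal M))$ otherwise. Then $\tilde\zeta\in\mathcal P(\pi)$.*

**Proof :** The mean is zero. Moreover, $\mathrm E(y_0+y'\tilde\zeta)^+$ is the maximum of $y_0\mathrm P(E)+y'\mathrm E(\tilde\zeta1_E)$ over unions $E$ of the $m+1$ outcomes. The pair $(\mathrm P(E),\mathrm E\tilde\zeta1_E)$ has the form $(p(S),u(S))$ or $(1-p(S),-u(S))$, so it lies in $\mathcal Z$. ■

**Theorem 1** *Under Assumption P, consider the problem*

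$$\begin{aligned}\max\quad&\frac1\epsilon\sum_{i\in\mathcal M}\alpha_i(p_iy_i^0+y_i'u_i)\\ \text{s.t.}\quad&p(\mathcal M)=\epsilon,\qquad(p(S),u(S))\in\mathcal Z\quad\forall S\in\mathcal F.\end{aligned}\tag{4}$$

**(a)** *If $\mathcal F$ contains all subsets of $\mathcal M$, its value is $\sup_{\tilde\zeta\in\mathcal P(\pi)}\rho_{1-\epsilon}(\max_i\alpha_iy_i(\tilde\zeta))$.*

**(b)** *If $\mathcal F$ consists of the singletons and $\mathcal M$, its value is $\gamma_{1-\epsilon}(Y,\alpha)$.*

**Proof :** (a) Given $\tilde\zeta$, let $\phi$ attain the CVaR. Write $\phi=\sum_i\phi_i$, where $\phi_i$ is its restriction to the event that $i$ is the first maximizing row. Then $(p_i,u_i)=(\mathrm E\phi_i,\mathrm E\phi_i\tilde\zeta)$ is feasible, and its objective equals the CVaR.

Conversely, Lemma 1 turns a feasible point with all $p_i>0$ into a distribution whose CVaR is at least the objective. Such points are dense in the feasible set, by mixing with $(p_i,u_i)=(\epsilon/m,0)$.

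(b) Write the $m+1$ occurrences of $\pi$ in $\gamma$ as maxima over $(p_i,u_i)\in\mathcal Z$, $i=0,\dots,m$. Since $\mathcal Z$ is compact and convex, we may exchange the infimum and the maximum. The inner infimum is finite exactly when $p_0=\epsilon$ and $(p_0,u_0)=(p(\mathcal M),u(\mathcal M))$, and it then equals the objective of (4). ■

**Remark :** For $m=2$ the two problems coincide, so $\gamma$ is the best CVaR bound implied by $\pi$.

### 2.2 The loss of a method

A *method* is any rule that accepts or rejects $Y$, given $\pi$ and $\epsilon$. It is *safe* if it accepts only when (1) holds for every distribution in $\mathcal P(\pi)$. Any approximation justified solely by the validity of $\pi$ is safe in this sense. We require neither convexity nor tractability.

**Definition 1** *A vector $\tilde z$ has* reserve $\kappa$ *for $Y$ if $\kappa\tilde z$ satisfies (2). The* loss *of a method on a class of distributions is the supremum of the $\kappa$ for which it rejects some $(Y,\pi_{\tilde z})$, where $\tilde z$ belongs to the class and has reserve $\kappa$ for $Y$.*

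Thus reserve $\kappa$ means that (2) would still hold with all margins $|y_i^0|$ divided by $\kappa$. By convexity, it implies every smaller reserve.

We write $\kappa_{\rm all}$, $\kappa_{\rm sym}$ and $\kappa_{\rm ind}$ for the least loss of a safe method on three classes, respectively: all zero mean vectors, those distributed as their negatives, and those with independent symmetric components. These quantities depend on $(m,N,\epsilon)$.

To prove a lower bound $\kappa$, it suffices to exhibit a $\tilde z$ with reserve $\kappa$ and a $\tilde\zeta\in\mathcal P(\pi_{\tilde z})$ that violates (1). Unused rows and coordinates are filled with $a_i=0$ and $\tilde z_j=0$.

## 3 General Distributions

**Theorem 2** **(a)** *For $\pi=\pi_{\tilde z}$ and every $\alpha>0$,*

$$\gamma_{1-\epsilon}(Y,\alpha)\le\rho_{1-\epsilon}\Big(\max_i\alpha_iy_i(m\tilde z)\Big).$$

*Hence $\gamma$, optimized over $\alpha$, has loss at most $m$.*

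**(b)** *If $N\ge m$, then $\kappa_{\rm all}=m$.*

**(c)** *For fixed $m$ and $N\ge3$, $\kappa_{\rm all}\to m$ as $\epsilon\to0$.*

**Proof :** (a) Fix $\beta$. Put $\ell_0\equiv\beta$, $\ell_i=\alpha_iy_i(\cdot)$ and $f=\max_{0\le i\le m}\ell_i$. Choose $w(z)=w_0+w'z$ to be a piece $\ell_i$ that is largest at $z=0$. Then $f-w$ is convex and vanishes at $0$. One term of the following sum is zero, so

$$\sum_{i=0}^m(\ell_i-w)^+(z)\le m(f-w)(z)\le(f-w)(mz).$$

Since $(w-\beta)^+=w-\beta+(\ell_0-w)^+$ and $\mathrm Ew(\tilde z)=\mathrm Ew(m\tilde z)$, the $\pi$ terms in $\gamma$ total at most $\mathrm Ef(m\tilde z)-\beta$. This equals $\mathrm E(\max_i\alpha_iy_i(m\tilde z)-\beta)^+$. Now minimize over $\beta$.

(b), (c) Suppose that vectors $d_1,\dots,d_m$ and $v_0,\dots,v_R$ satisfy

$$a_i'd_i=1,\qquad a_i'v_0\le1,\qquad a_i'v_r\le0\quad(r\ge1),$$

and that every $d(S)$ is the sum of a subfamily of the $v_r$. Fix $\kappa<\kappa'<m$ and $1<c<\min\{2,m/\kappa'\}$. Put

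$$\omega=\epsilon/\kappa',\qquad\bar v=\sum_rv_r,\qquad\theta=\omega\max_i|a_i'\bar v|.$$

Take disjoint events $E_r$ of probability $\eta$, where $(R+1)\eta\le c\epsilon/m$, and let

$$\tilde z=\frac\omega\eta\sum_rv_r1_{E_r}-\omega\bar v.$$

Then $\max_ia_i'\tilde z\le\theta+(\omega/\eta)1_{E_0}$, which has CVaR at most $\theta+1/\kappa'$.

Let $p_i=c\epsilon/m$ and $u_i=\omega(d_i-p_i\bar v)$. For nonempty $S$, set $\phi=1$ on the events $E_r$ of the subfamily representing $d(S)$, and $\phi=0$ on the other $E_r$. Elsewhere let $\phi$ be the constant that gives $\mathrm E\phi=p(S)$. This constant lies in $[0,1]$, because $(R+1)\eta\le p(S)\le1/2$. We have $\mathrm E\phi\tilde z=u(S)$, so Lemma 1 applies. It yields a $\tilde\zeta$ with $\max_ia_i'\tilde\zeta\ge m/(c\kappa')-\theta$ with probability at least $c\epsilon$. Hence $\kappa_{\rm all}\ge\kappa$ whenever $\theta$ is small enough in terms of $\kappa,\kappa',c,m$.

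For (b), take $a_i=d_i=e_i$, $v_0=\sum_ie_i$ and $v_r=-e_r$. Then $d(S)=v_0+\sum_{r\in\mathcal M\setminus S}v_r$ and $\theta=0$.

For (c), take distinct unit vectors $b_i\in\Re^2$ and let $\mu=\max_{i\ne j}b_i'b_j<1$. Put $a_i=(b_i,1)$ and $d_i=(b_i,-\mu)/(1-\mu)$, so that $a_j'd_i\le0$ for $j\neq i$. Let $v_0=e_3$, and let the other $v_r$ be the vectors $d(S)-e_3$. The conditions hold, and $\theta\to0$ as $\epsilon\to0$. ■

## 4 Symmetric Distributions

The constructions above are skewed. Symmetry, however, does not rescue $\gamma$.

**Proposition 1** *If $N\ge m$, the scheme of [2] has loss at least $m/4$ on symmetric distributions.*

**Proof :** Let $\kappa<m/4$ and $a_i=e_i$. Let $\tilde z$ be uniform on $\{-B,B\}^m$ with probability $\eta=\epsilon/(\kappa B)$, and zero otherwise. Take $B>1$ so large that $\eta\le\epsilon/m$. Then $\tilde z$ has reserve $\kappa$, and no row holds on the whole support.

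With indices modulo $m$, let $\phi_i$ be the indicator of $\{\tilde z_i>0>\tilde z_{i+1}\}$, plus the constant on $\{\tilde z=0\}$ that gives $\mathrm E\phi_i=\epsilon/m$. This yields $p_i=\epsilon/m$ and $u_i=\epsilon(e_i-e_{i+1})/(4\kappa)$. Since $u(\mathcal M)=0$, Theorem 1(b) gives $\gamma_{1-\epsilon}\ge\sum_i\alpha_i(\frac1{4\kappa}-\frac1m)>0$ for every $\alpha>0$. ■

### 4.1 Pooling the rows

Partition $\mathcal M$ into $\lceil m/k\rceil\le2m/k$ groups $G$ of size at most $k\le m$. Let $\mathcal S$ be a list of vectors in $\{-1,1\}^k$, closed under negation, over which $ss'$ averages to the identity. One example consists of the rows of a Hadamard matrix and their negatives. For $i\in G$, let $s_i$ be the entry of $s$ at the position of $i$ in $G$. We propose the bound

$$\delta_{1-\epsilon}(Y,\alpha)=\max_i\alpha_iy_i^0+\min_{t\ge0}\Big\{t+\frac2{\epsilon|\mathcal S|}\sum_G\sum_{s\in\mathcal S}\pi\Big(-t,\sum_{i\in G}s_i\alpha_iy_i\Big)\Big\}.$$

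Like $\gamma$, it is convex in $Y$ and in $\alpha$ separately, and it is second-order cone representable in either whenever $\pi$ is. The *pooled method* accepts if $\delta_{1-\epsilon}(Y,\alpha)\le0$ for some $\alpha>0$.

The analysis uses two estimates. First, if $\tilde s$ is uniform on $\{-1,1\}^k$ and $\|x\|_\infty\le1/\kappa$, integrating Hoeffding's inequality gives, for $t\ge0$,

$$\mathrm E(|\tilde s'x|-t)^+\le3\sigma e^{-t^2/(2\sigma^2)},\qquad\sigma=\sqrt k/\kappa.\tag{5}$$

The second estimate eliminates $\alpha$.

**Lemma 2** *If $\tilde z$ is symmetric and has reserve $\kappa$, then*

$$\mathrm E\big(\|\tilde z\|_Y1\{\|\tilde z\|_Y>1/\kappa\}\big)\le3\epsilon/\kappa.$$

*Consequently, if $0\le h(z)\le A\|z\|_Y$ for all $z$, then*

$$\mathrm Eh(\tilde z)\le\sup_{\|z\|_Y\le1/\kappa}h(z)+3A\epsilon/\kappa.\tag{6}$$

**Proof :** We may take $\kappa=1$. Let $g=\max_ia_i'\tilde z$. An optimal $\beta$ in (2) is nonpositive. If it is zero, then $g\le1$ almost surely.

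Otherwise scale $\alpha$ so that $\beta=-1$, and put $b_i=\alpha_i|y_i^0|$. Then

$$\mathrm E\Big(1+\max_ib_i(a_i'\tilde z-1)\Big)^+\le\epsilon.$$

Jensen's inequality gives $b_i\ge1-\epsilon$, so the integrand is at least $(1-\epsilon)g$ on $\{g>1\}$. In both cases $\mathrm E(g1\{g>1\})\le4\epsilon/3$. Adding the same bound for $-\tilde z$ proves the claim. ■

**Theorem 3** **(a)** *For every $\tilde\zeta\in\mathcal P(\pi)$, $\rho_{1-\epsilon}(\max_i\alpha_iy_i(\tilde\zeta))\le\delta_{1-\epsilon}(Y,\alpha)$. Hence the pooled method is safe.*

**(b)** *Let $k$ be the largest power of two not exceeding $m^{2/3}$, and use the Hadamard list. Then $\delta$ has at most $4m$ terms in $\pi$, and its loss on symmetric distributions is at most $17m^{2/3}$.*

**(c)** *If $L\le m^{2/3}$, there are $k$ and $\mathcal S$, depending only on $m$ and $\epsilon$, for which $\delta$ has $O(m^2/\epsilon^2)$ terms and loss at most $57\sqrt m\,L^{1/4}$ on symmetric distributions.*

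**Proof :** Write $\operatorname{avg}$ for the average over $\mathcal S$, and pad short groups with zeros.

(a) For $i\in G$ we have $x_i=\operatorname{avg}s_i(s'x_G)$. Therefore

$$\|x_G\|_\infty\le\operatorname{avg}|s'x_G|\le\|x_G\|_2\le\sqrt k\,\|x_G\|_\infty.\tag{7}$$

For $t\ge0$, convexity gives

$$(\max_ix_i-t)^+\le\sum_G\operatorname{avg}(|s'x_G|-t)^+=2\sum_G\operatorname{avg}(s'x_G-t)^+.$$

Apply this to $x_i=\alpha_iy_i'\tilde\zeta$, and use $\max_i\alpha_iy_i(\tilde\zeta)\le\max_i\alpha_iy_i^0+\max_ix_i$.

(b) Choose $\alpha_i=1/|y_i^0|$ and $t=1/2$. It suffices to show $\mathrm Eh(\tilde z)\le\epsilon/2$, where

$$h(z)=\sum_G\operatorname{avg}\Big(\Big|\sum_{i\in G}s_ia_i'z\Big|-\frac12\Big)^+.$$

By (7), we may use $A=2m/\sqrt k$ in (6). For $\kappa=17m^{2/3}\ge2k$, the supremum in (6) is zero. Since $k>m^{2/3}/2$, we also have $\kappa\ge12m/\sqrt k$, so the other term is at most $\epsilon/2$.

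(c) Let $k$ be the largest power of two not exceeding $m/\sqrt L$, and let $\kappa=57\sqrt m\,L^{1/4}$. Then $\kappa\ge40m/\sqrt k$ and $\kappa^2\ge8kL$. With $F(v)=(|v|-\frac12)^+$, inequality (5) gives $\mathrm EF(\tilde s'x)\le3\sigma\epsilon$ on the cube $\|x\|_\infty\le1/\kappa$.

Draw $T=\lceil k/\epsilon^2\rceil$ independent uniform sign vectors $\tilde s^1,\dots,\tilde s^T$. The function $F$ is 1-Lipschitz, so symmetrization and contraction [13, Chapter 4] give

$$\mathrm E\sup_{\|x\|_\infty\le1/\kappa}\Big[\frac1T\sum_lF(x'\tilde s^l)-\mathrm EF(x'\tilde s)\Big]\le\frac2{\kappa T}\mathrm E\Big\|\sum_l\tilde s^l\Big\|_1\le\frac{2k}{\kappa\sqrt T}\le2\sigma\epsilon.$$

The supremum is nonnegative. Hence, with probability at least $1/2$, the sample average is at most $7\sigma\epsilon$ throughout the cube. Fix such a sample.

Let $\mathcal S$ consist of all componentwise products of a sample vector and a member of the Hadamard list. This list is admissible and gives at most $4mT$ terms. The cube is invariant under sign changes, so the bound $7\sigma\epsilon$ persists. Thus (6) yields

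$$\mathrm Eh(\tilde z)\le\frac{14m\epsilon}{\kappa\sqrt k}+\frac{6m\epsilon}{\kappa\sqrt k}\le\frac\epsilon2.\qquad■$$

**Remark :** On a given instance $\delta$ may be worse than $\gamma$. One can keep both by requiring $Y=Y^1+Y^2$ and $\gamma_{1-\epsilon}(Y^1,\alpha)+\delta_{1-\epsilon}(Y^2,\alpha)\le0$. For fixed $\alpha$ this constraint is convex and is implied by either one alone. It is safe because CVaR is subadditive and neither bound needs $y_i^0<0$.

### 4.2 A bound independent of the number of rows

**Theorem 4** *For every $m$, $\kappa_{\rm sym}\le C\min\{N^{2/3},\sqrt{NL}\}$.*

**Proof :** Consider finite sums $h(z)=\sum_r(b_r'z-t_r)^+$ with $t_r\ge0$ and $h\ge1$ on $\{\|z\|_Y=1\}$. Since $h$ is convex and $h(0)=0$, we have $h\ge1$ wherever a row fails. By Markov's inequality, it is safe to accept whenever some such $h$ has $\sum_r\pi(-t_r,b_r)\le\epsilon$. For the exact bound, this condition reads $\mathrm Eh(\tilde z)\le\epsilon$.

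By the theorem of Kiefer and Wolfowitz [9], there is a probability vector $\lambda$ with $\|z\|_Y^2\le N\sum_i\lambda_i(a_i'z)^2$ for all $z$. Let $X_1,X_2,\dots$ be independent copies of $\pm a_I'z$, where $I$ has law $\lambda$ and the sign is uniform. Put $V_k=X_1+\dots+X_k$. Then $\mathrm E|V_k|\le\sqrt k\|z\|_Y$. When $\|z\|_Y=1$, we have $|X_1|\le1$ and $\mathrm EX_1^2\ge1/N$.

*The bound $\sqrt{NL}$.* Take $h(z)=4\mathrm E(|V_N|-\frac14)^+$. If $\|z\|_Y=1$, then $v=\mathrm EV_N^2\ge1$ and $\mathrm EV_N^4\le3v^2+v\le4v^2$. Hölder's inequality gives $\mathrm E|V_N|\ge1/2$, so $h\ge1$. For $\kappa=32\sqrt{NL}$, inequalities (5) and (6) with $A=4\sqrt N$ give $\mathrm Eh(\tilde z)\le\epsilon$.

*The bound $N^{2/3}$.* Let $\tau$ range over $1,\frac12,\frac14,\dots$, ending at the first value with $\tau^2\le1/(2N)$. Every $\tau$ exceeds $1/(3\sqrt N)$, so $k_\tau=\lceil N^{2/3}\tau\rceil\le4N^{2/3}\tau$. Define

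$$h_\tau(z)=\mathrm E\Big(\frac{|V_{k_\tau}|}\tau-\frac12\Big)^+,\qquad h=\sum_\tau4\big(1+56N^{1/3}\tau^{3/4}\big)h_\tau.$$

Suppose $\|z\|_Y=1$ and let $q_\tau=\mathrm P(|X_1|\ge\tau)$. From $1/N\le\mathrm EX_1^2\le1/(2N)+4\sum_\tau\tau^2q_\tau$ and $\sum_\tau\tau^{1/4}<7$, some $\tau$ satisfies $\tau^2q_\tau\ge\tau^{1/4}/(56N)$. For this $\tau$,

$$k_\tau q_\tau\ge\big(56N^{1/3}\tau^{3/4}\big)^{-1}.$$

Given the magnitudes $|X_l|$, the mean of $|V_k|$ is at least their maximum. Jensen's inequality therefore gives

$$h_\tau(z)\ge\tfrac12\big(1-(1-q_\tau)^{k_\tau}\big)\ge\tfrac14\min\{1,k_\tau q_\tau\},$$

and so $h(z)\ge1$.

Every $h_\tau$ vanishes when $\|z\|_Y\le1/(8N^{2/3})$. Also $h_\tau(z)\le2N^{1/3}\tau^{-1/2}\|z\|_Y$, so we may take

$$A=8N^{1/3}\sum_\tau\tau^{-1/2}+448N^{2/3}\sum_\tau\tau^{1/4}\le CN^{2/3}.$$

Apply (6) with $\kappa=\max\{8N^{2/3},3A\}$. ■

These certificates depend on $Y$, and we do not claim that they have polynomial size.

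### 4.3 Optimality

Define $\Lambda(n)=\min\{n^{2/3},\sqrt n\,L^{1/4}\}$.

**Lemma 3** *A sum $W_k$ of $k$ independent uniform signs satisfies $\mathrm P\big(W_k\ge\frac1{10}\min\{k,\sqrt{kL}\}\big)\ge\epsilon$.*

**Proof :** We first show $\mathrm P(W_q\ge\sqrt q/4)\ge1/4$. For $q\le16$ this follows from $\mathrm P(W_q=0)\le1/2$. For $q>16$, fewer than $\sqrt q/2$ possible values lie in $(-\sqrt q/4,\sqrt q/4)$, and each has probability at most $1/\sqrt q$.

Now split the signs into $l=\min\{k,\lfloor L/\ln4\rfloor\}\ge\min\{k,L\}/3$ blocks, each of size at least $k/(2l)$. With probability at least $4^{-l}\ge\epsilon$, every block satisfies the preceding inequality, and then $W_k\ge\sqrt{kl/32}$. ■

The next construction is a scale mixture on a cube, as is Latała's example of a $\sqrt{\ln n}$ gap [11]. Here a rare large scale dominates the functions $(b'z-t)^+$ with few active coordinates, and a common small scale dominates the rest.

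**Theorem 5** *With $n=\min\{m,N\}$, we have $\kappa_{\rm sym}\ge\Lambda(n)/80$.*

**Proof :** Let $\kappa=\Lambda(n)/80$ and $a_i=e_i$ for $i\le n$. Choose $B\ge60$ so large that $\eta=\epsilon/(2\kappa B)\le1/2$. Let $\tilde z=\tilde r\tilde s$, where $\tilde s$ is uniform on $\{-1,1\}^n$, and the independent scalar $\tilde r$ equals $B$ with probability $\eta$ and $1/(2\kappa)$ otherwise. Then

$$\rho_{1-\epsilon}(\tilde r)\le\frac1{2\kappa}+\frac{\eta B}\epsilon=\frac1\kappa,$$

so $\tilde z$ has reserve $\kappa$.

Let $\tilde\zeta$ take each of the values $\pm2e_j$ with probability $2\epsilon/n$, and be zero otherwise. It violates a row with probability $2\epsilon$. It remains to prove

$$\mathrm E(b'\tilde\zeta-t)^+\le\mathrm E(b'\tilde z-t)^+\qquad\forall b,\ t\ge0.\tag{8}$$

Negative $t$ then follows from $x^+=x+(-x)^+$.

Let $J=\{j:2|b_j|>t\}$, $k=|J|$ and $A=\sum_{j\in J}|b_j|$. We may assume $k\ge1$. The left side of (8) is at most $4\epsilon A/n$. By Jensen's inequality, the right side is at least $\mathrm E(b_J'\tilde z_J-t)^+$. Put $k_0=(n/(32\kappa))^2$.

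*Case $k\le k_0$.* We have $t<2\|b_J\|_2$, and Khintchine's inequality gives $\mathrm E(b_J'\tilde s_J)^+\ge\|b_J\|_2/(2\sqrt3)$. The large scale therefore contributes at least

$$\eta\Big(\frac B{2\sqrt3}-2\Big)\|b_J\|_2\ge\frac{\eta B}4\|b_J\|_2\ge\frac{\epsilon A}{8\kappa\sqrt k}\ge\frac{4\epsilon A}n.$$

*Case $k>k_0$.* The expectation is convex in $b_J$ and invariant under permutations and sign changes. It thus does not increase when every entry is replaced by $A/k$. Since $t<2A/k$, the small scale contributes at least

$$\frac A{2k}\mathrm E\Big(\frac{W_k}{2\kappa}-2\Big)^+\ge\frac{4A}n\mathrm P(W_k\ge20\kappa).$$

The inequality $\kappa\le n^{2/3}/80$ gives $k_0\ge200\kappa$, and $\kappa\le\sqrt nL^{1/4}/80$ gives $\sqrt{k_0L}\ge200\kappa$. By Lemma 3, the last probability is at least $\epsilon$. ■

Combining Theorems 3, 4 and 5 gives our main result.

**Corollary 1** **(a)** *If $N\ge m$, then $\Lambda(m)/80\le\kappa_{\rm sym}\le57\Lambda(m)$, and the pooled method attains the upper bound.*

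**(b)** *Let $n=\min\{m,N\}$. Then $\sup_\epsilon\kappa_{\rm sym}=\Theta(n^{2/3})$, while $\kappa_{\rm sym}=\Theta(\sqrt n)$ for each fixed $\epsilon$.*

**Remark :** The obstruction persists if $\pi$ is known to be nearly exact. Let $4\epsilon\le\theta<1$ and construct $\tilde z,\tilde\zeta$ as above at level $\epsilon/\theta$. The mixture that equals $\tilde\zeta$ with probability $\theta$, and $\tilde z$ otherwise, has its exact bound between $(1-\theta)\pi_{\tilde z}$ and $\pi_{\tilde z}$. It violates (1) at level $\epsilon$. Yet $\tilde z$ has reserve $\theta\kappa$ at that level, since $\rho_{1-\epsilon}(\tilde r)\le\rho_{1-\epsilon/\theta}(\tilde r)/\theta$.

## 5 Independence and Covariance Information

### 5.1 Independent symmetric uncertainties

With independence, the exponent $1/2$ holds uniformly in $\epsilon$. We use Lévy's inequalities [13, Chapter 2]. For independent symmetric summands and any seminorm, the probability that some summand exceeds $t$ is at most twice the probability that the sum does. The same holds for partial sums.

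**Theorem 6** *We have $\kappa_{\rm ind}\le C\sqrt m\ln^2m$. If $N\ge m$, then also $\kappa_{\rm ind}\ge\sqrt m/(C\ln m)$.*

**Proof :** *Upper bound.* By Theorem 3 we may assume $\epsilon\le1/48$. Let $\tilde z$ have reserve $\kappa$ and put $\tilde\xi=\kappa\tilde z$. Discard unused coordinates and rescale the others so that $\max_i|a_{ij}|=1$. By Theorem 1(a) with $\alpha_i=1/|y_i^0|$, it suffices to show

$$\sum_ia_i'u_i\le C\epsilon\sqrt m\ln^2m\tag{9}$$

whenever $p(\mathcal M)=\epsilon$ and all $(p(S),u(S))$ lie in the lift zonoid of $\tilde\xi$.

Let $\hat\xi_j=\tilde\xi_j1\{|\tilde\xi_j|\le1\}$ and $w_j=\mathrm E|\tilde\xi_j-\hat\xi_j|$. For $t\ge1$, Lévy's inequality and Lemma 2 give

$$\mathrm P(\max_j|\tilde\xi_j|>t)\le2\mathrm P(\|\tilde\xi\|_Y>t)\le1/2.$$

Independence then gives $\sum_j\mathrm P(|\tilde\xi_j|>t)\le4\mathrm P(\|\tilde\xi\|_Y>t)$. Integrating, $\sum_jw_j\le12\epsilon$.

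Next we apply Hoffmann-Jørgensen's stopping argument to $X=a_i'\hat\xi$. The vector $\hat\xi$ is the average of two vectors distributed as $\tilde\xi$, so $\mathrm P(|X|>1)\le6\epsilon$. From any starting index, the partial sums of $X$ therefore move by more than $1$ with probability at most $12\epsilon$. When they first do so, they have moved by at most $2$. Hence $\mathrm P(|X|>2l)\le(12\epsilon)^l$ for integers $l\ge1$, and $\mathrm E(X-D)^+\le\epsilon/m$ for some $D\le C\ln m$.

For each $S$, represent $(p(S),u(S))$ by a $\phi$ as in (3), and put $t_j(S)=|\mathrm E\phi\hat\xi_j|$. Changing the signs of the $a_{ij}$ does not change the law of $X$. Thus

$$|u(S)_j|\le w_j+t_j(S),\qquad\sum_j|a_{ij}|t_j(S)\le Dp(S)+\epsilon/m\quad\forall i.\tag{10}$$

Let $n_j=\sum_i|a_{ij}|$. By (10) for singletons, the columns with $n_j\le\sqrt m$ contribute at most $(12\sqrt m+D+1)\epsilon$ to (9).

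Divide the other columns into $O(\ln m)$ classes with $n/2<n_j\le n$, where $\sqrt m<n\le m$. Fix a class, and put $q=n/m$ and $\theta=1/\sqrt{qn}\le1$. Let $\sigma_i$ be independent, equal to each of $\pm1$ with probability $q/2$ and zero otherwise.

For a column $j$ in the class, let $b_i=|a_{ij}|\operatorname{sign}(u_{ij})$ and $F=\sin(\theta\sum_i\sigma_ib_i)$. Then

$$\mathrm E\sigma_iF=q\sin(\theta b_i)\prod_{l\ne i}\big(1-q+q\cos(\theta b_l)\big).$$

The product is at least $1-q\theta^2n/2=1/2$. Since $|F|\le1$, $|\sin(\theta b_i)|\ge\theta|b_i|/2$ and $q\theta=1/\sqrt m$, we obtain

$$\sum_i|a_{ij}u_{ij}|\le4\sqrt m\,\mathrm E\Big|\sum_i\sigma_iu_{ij}\Big|\le4\sqrt m\,(2w_j+\bar t_j).$$

Here $\bar t_j=\mathrm E(t_j(S_+)+t_j(S_-))$ with $S_\pm=\{i:\sigma_i=\pm1\}$. Summing (10) over $i$ gives $\sum_jn_j\bar t_j\le(Dn+2)\epsilon$, so the $\bar t_j$ of the class total at most $2(D+2)\epsilon$. Each class contributes $O(\epsilon\sqrt m\ln m)$, which proves (9).

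*Lower bound.* Let $n\in(m/2,m]$ be a power of two, and let $a_1,\dots,a_n$ be the rows of a Hadamard matrix. Let $\tilde\xi_1,\dots,\tilde\xi_n$ be independent, symmetric, bounded by $\sqrt{2n}$ and zero with probability $1-\epsilon$, with

$$\mathrm P(|\tilde\xi_j|\ge x)=\frac\epsilon{nx^2},\qquad n^{-1/2}\le x\le\sqrt{2n}.$$

Then $\mathrm E\|\tilde\xi\|_2^2\le C\epsilon\ln n$. Conditioning on the magnitudes and using Hoeffding's inequality with a union bound gives $\mathrm E\|\tilde\xi\|_Y^2\le C\epsilon\ln^2n$. By the Cauchy–Schwarz inequality, $\rho_{1-\epsilon}(\|\tilde\xi\|_Y)\le C\ln n$.

We verify Lemma 1 for $p_i=2\epsilon/n$ and $u_i=\epsilon a_i/(4n^{3/2})$. For nonempty $S$, put $q=|S|\epsilon/n$. By orthogonality, $u(S)=\frac14\sqrt{q\epsilon/n}\,v$ for a unit vector $v$. Define

$$q_j=\tfrac q2(v_j^2+1/n),\qquad x_j=\sqrt{\epsilon/(nq_j)}\in[n^{-1/2},\sqrt{2n}].$$

The events $E_j=\{|\tilde\xi_j|\ge x_j\}$ have probabilities $q_j$, which sum to $q\le1/4$.

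Let $F_j$ be the event that $E_j$ alone occurs and $\tilde\xi_j$ has the sign of $v_j$ (positive if $v_j=0$). By symmetry, $\mathrm E\tilde\xi1_{F_j}$ is a multiple of $e_j$ with that sign. Its length is at least $\frac38q_jx_j\ge|u(S)_j|$. Suitable constants in $[0,1]$ on the disjoint events $F_j$ thus define a $\phi$ with $\mathrm E\phi\tilde\xi=u(S)$. The event that no $E_j$ occurs is symmetric and has probability at least $3/4$. Adding a constant on it raises $\mathrm E\phi$ to $p(S)=2q$ without changing $\mathrm E\phi\tilde\xi$.

Lemma 1 now gives a $\tilde\zeta\in\mathcal P(\pi_{\tilde\xi})$ with $\max_ia_i'\tilde\zeta\ge\sqrt n/8$ with probability at least $2\epsilon$. Multiply both $\tilde\xi$ and $\tilde\zeta$ by $16/\sqrt n$ to finish the proof. ■

### 5.2 The covariance bound

Given a covariance matrix $\Sigma\succ0$, the bound used in [2] is

$$\pi^3(y_0,y)=\tfrac12y_0+\tfrac12\sqrt{y_0^2+y'\Sigma y}.$$

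The family $\mathcal P(\pi^3)$ is larger than the family with covariance $\Sigma$. We show that the enlargement costs little. The proof uses the Gaussian averaging behind the little Grothendieck inequality [17]; Steinhardt, Charikar and Valiant [19] obtain related bounded covariance conclusions.

For a standard normal $\tilde g$, let $\psi(t)=\mathrm E(\tilde g-t)^+$ and

$$c_0=\Big(\max_{t>0}4t\psi(t)\Big)^{-1}\approx2.47.$$

**Theorem 7** *If (1) holds for all zero mean distributions with covariance $\Sigma$, then every $\tilde\zeta\in\mathcal P(\pi^3)$ has violation probability at most $c_0\epsilon$. No smaller constant works for all $m$, $N$ and $\epsilon$.*

**Proof :** By moment duality (Isii [7]; see also [21]), for each $\epsilon'>\epsilon$ there is a quadratic $\|c+Bz\|_2^2$ that is at least $1$ wherever a row fails and satisfies $\|c\|_2^2+\operatorname{tr}(B\Sigma B')\le\epsilon'$. Let $\tilde g$ be an independent standard normal vector. For $t>0$, Jensen's inequality gives

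$$\psi(t)\,\mathrm P(\text{a row fails})\le\mathrm E\big(\tilde g'(c+B\tilde\zeta)-t\big)^+\le\mathrm E\pi^3(\tilde g'c-t,B'\tilde g)\le\frac{\sqrt{t^2+\epsilon'}-t}2\le\frac{\epsilon'}{4t}.$$

Optimizing over $t$ and letting $\epsilon'\downarrow\epsilon$ proves the bound.

For sharpness, take $\Sigma=I$ and $r=(1+\theta)\sqrt{N/\epsilon}$ with $\theta>0$. Choose a polytope that contains the ball of radius $\sqrt{N/\epsilon}$ and lies in the open ball of radius $r$. By Markov's inequality it satisfies the hypothesis. Put $\sigma=r/\mathrm E\|\tilde g\|_2$, with $\tilde g\in\Re^N$, and $p=(\sigma^2/c_0+\sigma)^{-1}$. Let $\tilde\zeta$ be uniform on the sphere of radius $r$ with probability $p$, and zero otherwise.

For unit $b$ and $t\ge0$, Jensen's inequality over the length of $\tilde g$ gives

$$\mathrm E(b'\tilde\zeta-t)^+\le p\sigma\psi(t/\sigma)\le\frac1{4t+2}\le\pi^3(-t,b).$$

The middle step uses $4(t/\sigma)\psi(t/\sigma)\le1/c_0$ and $\psi(t/\sigma)\le1/2$. Negative $t$ follows from Assumption P. Hence $\tilde\zeta\in\mathcal P(\pi^3)$, and its violation probability is $p$. Finally, $p/\epsilon\to c_0$ as $N\to\infty$ and $\theta,\epsilon\to0$. ■

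**Remark :** The bound $\gamma$ does not capture this. Take $N=1$, $\Sigma=1$, and $m/2$ copies of each of the rows $\pm z\le t$. Theorem 1(b), with $p_i=\epsilon/m$ and $u_i=\pm\sqrt{p_i(1-p_i)}$, shows that $\gamma\le0$ requires $t\ge\sqrt{m/\epsilon-1}$. By Theorem 7, $\pi^3$ already certifies $t=\sqrt{c_0/\epsilon}$.

## 6 Conclusion

A perfect bound on $\mathrm E(\cdot)^+$ does not make a joint approximation tight. With $N\ge m$ and in the worst case over the risk level, the unavoidable inflation of margins has exponent $1$ in general, $2/3$ under symmetry, and $1/2$ under symmetry and independence. The formulation of [2] is exactly optimal in the first case, and pooling rows with signs is optimal in order in the second.

These are worst case statements. We have not optimized the constants or tested the pooled formulation numerically. Three questions remain open: the exact dependence of $\kappa_{\rm sym}$ on $\epsilon$ when $m$ is much larger than $N$, the logarithms in Theorem 6, and the loss for independent skewed uncertainties.
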